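\documentclass[11pt, letterpaper]{amsart}
\usepackage{amssymb,amsmath}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ku}{\overline{\kappa}}
\newcommand{\kl}{\underline{\kappa}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Byzantine Quickest Change Detection Against a Moving Attacker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the detection of a drift $\mu$ that appears in $N$ Brownian signals, when an attacker forges the reports of $M<N/2$ sensors and may choose a new set of sensors every $\Delta$ time units. We show that the optimal detection delay is logarithmic in the average run length (ARL) to false alarm however fast the attacker moves, and we determine how the pre-log factor grows as $\delta=\mu\sqrt{\Delta}$ tends to zero. If the attacker does not see the honest signals, the factor is of order $\mu^{-2}\delta^{-4M}$. If it sees them as they are produced, the factor is $\mu^{-2}\exp(\Theta(\Psi))$, where $\Psi=\delta^{2}(\delta^{-2}\log(1/\delta))^{2^M}$. In both cases we construct a detection scheme and a matching attack. Eavesdropping is known to have no first-order value for an attacker that stays in place. For a moving attacker it turns a polynomial loss into an exponential one.
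\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Quickest change detection asks for an alarm soon after the law of an observed signal changes, subject to a lower bound $\gamma$ on the average run length (ARL) to false alarm. With reliable observations, the best worst-case delay grows like a constant times $\log\gamma$~\cite{Lorden}. This constant is called the pre-log factor.

Bayraktar and Lai~\cite{BL} asked whether the logarithmic scaling survives, and with what pre-log factor, when the observations come from $N$ sensors of which some are compromised. Their attacker uses only the signal of the sensor it holds. They recovered the scaling with a second-alarm scheme and improved the factor with a group-wise scheme. Fellouris, Bayraktar and Lai~\cite{FBL} allowed $M$ compromised sensors and let the attacker see the honest signals. They attained the delay $(1+o(1))\log\gamma/((N-2M)I)$, where $I$ is the Kullback--Leibler information of one sensor. Huang, Huang and Lin~\cite{HHL} proved that this is optimal, using an attack that ignores all observations. To first order, then, eavesdropping is of no use to the attacker.

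In these works the compromised set never changes. This is a strong requirement on a system that is meant to run for a time exponential in its detection delay, while sensors are repaired and others are broken into. In distributed computing it is relaxed by allowing a mobile adversary~\cite{OY}, which holds at most $M$ parties in each period but may hold different parties in different periods. We take up the question of~\cite{BL} for such an attacker.

We work in the Brownian motion model of~\cite{BL}, with post-change drift $\mu$ and periods of length $\Delta$, and write $\delta=\mu\sqrt\Delta$. The schemes of~\cite{BL} can now be made to stop within two periods (Proposition~\ref{prop:fail}). For large $\delta$ this is easily repaired, and mobility costs little (Proposition~\ref{prop:slow}). Our main results concern small $\delta$, that is, a fast attacker or a weak signal. The logarithmic scaling survives for every $\delta>0$, but its price depends strongly on what the attacker sees. Against a \emph{blind} attacker, as in~\cite{BL}, the optimal pre-log factor is
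\begin{equation}\label{eq:intro1}
\mu^{-2}\,\Theta\big(\delta^{-4M}\big);
\end{equation}
see Theorem~\ref{thm:blind}. Against an \emph{eavesdropping} attacker, as in~\cite{FBL}, it is
\begin{equation}\label{eq:intro2}
\mu^{-2}\exp\left(\Theta\left(\frac{(\log(1/\delta))^{2^M}}{\delta^{\,2^{M+1}-2}}\right)\right);
\end{equation}
see Theorem~\ref{thm:eav}. Both statements hold for all fixed $M\ge1$ and $N>2M$, and the lower bounds apply to every stopping rule. For $M=1,2,3$, the power of $1/\delta$ inside the exponential is $2,6,14$. Adding honest sensors affects only the constants.

The main part of the proof is the attack behind~\eqref{eq:intro2}. With one sensor, the attacker makes the pre-change and post-change laws of all $N$ reports coincide exactly, until some report makes a very improbable move. Each further sensor lets it take the blame for such a move under both hypotheses and start afresh, many times over. Our detection scheme bets on a nested sequence of improbable moves, and the two recursions agree up to constants.

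Several other lines of work are related. If reports are corrupted independently of one another, with no cap on their number, a weak change can be hidden completely~\cite{Huber,MMT}. When a least favorable pair exists, robust change detection reduces to CUSUM for that pair~\cite{UVM}. Single-stage tests against a bounded number of replaced coordinates are studied in~\cite{MHS,DHP}, and oblivious and adaptive contamination are compared in~\cite{CHLLN,VPJ}. The adaptive attacker in those papers sees the whole sample before acting, whereas~\eqref{eq:intro2} comes from the fact that ours cannot anticipate. Two of our ingredients have older sources. Hiding a drift by dividing it by a posterior probability is in the spirit of inconspicuous insider trading~\cite{Kyle,Back}. The proof of~\eqref{eq:intro1} follows the familiar pairing of unbiased polynomial estimators with moment matching; see e.g.~\cite{LNS}.

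Section~\ref{sec:model} sets up the problem. Section~\ref{sec:Brownian} treats the Brownian motion model, and Section~\ref{sec:Discrete} carries the result for the blind attacker over to discrete time.

\section{Problem Formulation}\label{sec:model}
Fix integers $M\geq1$ and $N>2M$, and numbers $\mu,\Delta>0$. Sensor $i\in[N]=\{1,\dots,N\}$ observes
\[
\xi^{(i)}_t=\mu(t-\tau)^++W^{(i)}_t,
\]
where $\tau\in[0,\infty]$ is an unknown constant. Here $W$ is an $N$-dimensional standard Brownian motion with respect to a filtration $(\G_t)$, which may also carry the attacker's randomization. The fusion center receives continuous $(\G_t)$-adapted reports $\bar\xi^{(i)}$ that start at zero.

At time $k\Delta$ the attacker selects a $\G_{k\Delta}$-measurable set $A_k$ of $M$ sensors, which is hidden from the fusion center. During the period $[k\Delta,(k+1)\Delta]$, the report of each sensor outside $A_k$ has the same increments as its signal. We call these sensors honest in that period. The remaining increments are forged. We consider two classes of attacks.
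\begin{itemize}
\item An \emph{eavesdropping} attacker is subject to no further restriction.
\item For a \emph{blind} attacker, the forged increments in a period are conditionally independent of the honest increments in that period, given $\G_{k\Delta}$.
\end{itemize}
A strategy $\mathfrak s$ is any such system, and it may depend on $\tau$. The blind attacker may use its own sensors and all earlier periods. The blind attack that we construct uses no observations at all.

Let $(\mathcal F_t)$ be the filtration of the reports. As in~\cite{BL}, an $(\mathcal F_t)$-stopping time $T$ is assessed by
\[
d(T)=\sup_{\tau,\mathfrak s}\esssup E_{\tau,\mathfrak s}[(T-\tau)^+\mid\mathcal F_\tau],
\qquad \ARL(T)=\inf_{\mathfrak s}E_{\infty,\mathfrak s}[T],
\]
where $\mathfrak s$ ranges over the class under consideration. Let $d^*(\gamma)$ be the infimum of $d(T)$ subject to $\ARL(T)\geq\gamma$. The lower and upper optimal pre-log factors are
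\[
\kl=\liminf_{\gamma\to\infty}\frac{d^*(\gamma)}{\log\gamma},\qquad
\ku=\limsup_{\gamma\to\infty}\frac{d^*(\gamma)}{\log\gamma}.
\]

Put $\delta=\mu\sqrt\Delta$ and $\eps=\delta/2$. We normalize the reports of a period as
\[
X_i(t)=\Delta^{-1/2}\big(\bar\xi^{(i)}_{(k+t)\Delta}-\bar\xi^{(i)}_{k\Delta}\big)-\eps t,\qquad 0\le t\le1.
\]
The honest coordinates of $X$ are independent Brownian motions with drift $s\eps$, where $s=-1$ for a period before the change and $s=+1$ for a period after it. When we discuss a single period, $A$ is its compromised set, $\G_0$ is the information at its start, and $E_s$ is the expectation under an attack with sign $s$.

Throughout, $c,C,\delta_0$ are positive constants that depend only on $N$ and $M$ and may change from line to line. We write $a\asymp b$ for $ca\le b\le Ca$, and $\Phi$ for the standard normal distribution function.

\section{Continuous-time Brownian Motion Model}\label{sec:Brownian}
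We first show that mobility defeats the schemes of~\cite{BL}, and reduce the problem to a single period. We then treat the two classes of attacks in turn.

\subsection{Impact on the Second-Alarm and Group-Wise Schemes}
These schemes run one CUSUM statistic per sensor or per group, and stop when two of the statistics have crossed a threshold.

\begin{prop}\label{prop:fail}
Against an eavesdropping or a blind attacker, both schemes have $\ARL\leq2\Delta$, whatever the threshold.
\end{prop}
\begin{proof}
The attacker alternates between two sensors that feed different statistics, and reports a straight line of slope $x$. As $x\to\infty$, the conditional probability that both statistics cross the threshold during a given pair of periods tends to one, uniformly in the past. The limit superior of the expected stopping time is therefore at most $2\Delta$.
\end{proof}

\subsection{Reduction to a Single Period}
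The following lemma uses standard arguments.

\begin{lem}\label{lem:red}
Fix one of the two classes of attacks.
\begin{enumerate}
\item[(i)] Let $\ell(X)$ be bounded above, with $E_-[e^{\ell}\mid\G_0]\le1$ and $E_+[\ell\mid\G_0]\geq I>0$ under every attack. Then $\ku\leq\Delta/I$. In particular, if $\varphi(X)$ satisfies
\begin{equation}\label{eq:sep}
|\varphi|\le1,\qquad s\,E_s[\varphi\mid\G_0]\geq g>0\quad(s=\pm1)
\end{equation}
under every attack, then $\ku\leq\Delta/(2g^2)$.
\item[(ii)] Let $Q_s$ be the law of $X$ under some attack with sign $s$. If $\KL(Q_+\|Q_-)\leq I$, then $\kl\geq\Delta/I$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\ell_k\le b$ be the value of $\ell$ in the $k$th period. Put $y_0=0$, $y_k=y_{k-1}^++\ell_k$ and $h=\log(\gamma/\Delta)$. We stop at $T=\Delta\inf\{k\ge 1:y_k\geq h\}$. If $R_0=0$ and $R_k=(1+R_{k-1})e^{\ell_k}$, then $R_k\ge e^{y_k}$ for $k\ge1$, and $R_k-k$ is a supermartingale when $\tau=\infty$. Optional stopping gives $\ARL(T)\geq\Delta e^h=\gamma$.

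The first full period after $\tau$ starts within time $\Delta$. From then on, $y_k$ dominates the partial sums of the $\ell_k$, whose conditional means are at least $I$. Optional stopping gives $d(T)\leq\Delta(1+(h+b)/I)$.

Under~\eqref{eq:sep} we may take $\ell=2g\varphi$ and $I=2g^2$, by Hoeffding's lemma.

(ii) Let the attacker act independently in different periods, producing $Q_-$ before the change and $Q_+$ after it, and restrict $\tau$ to multiples of $\Delta$. If $Q_+=Q_-$, then $d(T)\ge\ARL(T)$ and we are done. Otherwise, $\lceil T/\Delta\rceil$ is a stopping rule for an i.i.d.\ change from $Q_-$ to $Q_+$, with ARL at least $\gamma/\Delta$ and worst-case delay at most $d(T)/\Delta+1$. By Lorden's theorem~\cite[Theorem~3]{Lorden}, the worst-case delay of any such rule is at least $(1-o(1))\log(\gamma/\Delta)/\KL(Q_+\|Q_-)$.
\end{proof}

As a first application, a slow attacker is hardly stronger than one that stays in place.

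\begin{prop}\label{prop:slow}
For both classes of attacks and all large $\delta$,
\[
\frac{2}{(N-2M)\mu^2}\leq\kl\leq\ku\leq\frac{2}{(N-2M)\mu^2}\Big(1+\frac C\delta\Big).
\]
\end{prop}
\begin{proof}
Let $I_0=(N-2M)\delta^2/2$. For the lower bound we use the reverse attack of~\cite{HHL}. Before the change, the first $M$ coordinates are forged as Brownian motions with drift $\eps$. After it, the last $M$ are forged with drift $-\eps$. The divergence is $I_0$.

For the upper bound, let $z$ be the sum of the numbers $\delta X_i(1)$ after discarding the $M$ largest and the $M$ smallest. It lies between the least and the greatest of the sums over $N-2M$ honest sensors. Hence $E_-[e^z\mid\G_0]\le2^N$, and $\ell=\min(z,I_0)-N\log2$ has $E_+[\ell\mid\G_0]\geq I_0-N\delta-N$. Lemma~\ref{lem:red} gives both bounds.
\end{proof}

\subsection{A Blind Attacker}\label{sec:blind}
\begin{thm}\label{thm:blind}
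Against a blind attacker, $\ku<\infty$ for every $\delta>0$. For $\delta\leq\delta_0$,
\[
c\,\delta^{-4M}\leq\mu^2\kl\leq\mu^2\ku\leq C\,\delta^{-4M}.
\]
\end{thm}
\begin{proof}
We first give the detection scheme, which uses $n=2M+1$ of the sensors. The multilinear extension of the majority function is
\[
\mathrm{Maj}(y)=\sum_{a\in\{-1,1\}^n}\sgn(a_1+\dots+a_n)\prod_{i=1}^n\frac{1+a_iy_i}{2},\qquad y\in\mathbb R^n.
\]
It satisfies $|\mathrm{Maj}(y)|\le\prod_i\max(1,|y_i|)$. If $M+1$ of its arguments equal $s\in\{-1,1\}$, then it equals $s$ for all real values of the others.

Let $\eta=2\Phi(\eps)-1$ and $y_i=\sgn(X_i(1))/\eta$. Given $\G_0$ and the forged paths, the honest $y_i$ are independent with mean $s$. By multilinearity, $E_s[\mathrm{Maj}(y)\mid\G_0]=s$. Thus $\varphi=\eta^n\mathrm{Maj}(y)$ satisfies~\eqref{eq:sep} with $g=\eta^n$, and $\mu^2\ku\leq\delta^2/(2\eta^{4M+2})$. Since $\eta\asymp\delta$ for small $\delta$, the upper bound follows.

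Next, we give the attack. Let $P_s$ be the law of one honest path and $\bar P=(P_++P_-)/2$. Then $dP_s/d\bar P=1+s\rho$, where $\rho=\tanh(\eps X(1))$. Under $\bar P^{\otimes N}$ the variables $\rho_1,\dots,\rho_N$ are independent and symmetric. Write $\rho_B=\prod_{i\in B}\rho_i$. Define the polynomial $p$ and the numbers $b_r$ and $a_j$ by
\[
p(k)=\prod_{r=1}^M\Big(1-\frac{k}{2r-1}\Big)=\sum_{r=0}^Mb_r\binom kr,\qquad
a_j=\sum_{r=0}^Mb_r\frac{\binom Nr}{\binom Mr}\binom jr .
\]
Note that $a_0=1$. Let $A$ be uniform among the $M$-subsets of $[N]$. The mean of $\binom{|A\cap B|}{r}$ is $\binom{|B|}r\binom Mr/\binom Nr$, so the mean of $a_{|A\cap B|}$ is $p(|B|)$.

Let $\tilde\rho_i=\rho_i1\{|\rho_i|\le\rho_*\}$, where $\rho_*\in(0,1/2]$ depends only on $N$ and $M$ and is so small that
\[
w_A^s=\sum_{B\subset A}a_{|B|}s^{|B|}\tilde\rho_B
\]
always lies in $[1/2,3/2]$. By symmetry, $w_A^s$ is a probability density with respect to $\bar P^{\otimes A}$. The attacker draws $A$ uniformly and draws the forged paths from this density. The law $Q_s$ of the reports then has density
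\[
q_s=\binom NM^{-1}\sum_Aw_A^s\prod_{i\notin A}(1+s\rho_i).
\]
On the event $\Omega_*=\{\max_i|\rho_i|\le\rho_*\}$ this equals $\sum_{B\subset[N]}p(|B|)s^{|B|}\rho_B$. The even terms do not depend on $s$, and $p$ vanishes at $1,3,\dots,2M-1$. Hence, on $\Omega_*$,
\[
|q_+-q_-|\leq C\sum_{|B|=2M+1}|\rho_B|\leq C\eps^{2M+1}\sum_{|B|=2M+1}\prod_{i\in B}|X_i(1)|,\qquad q_-\ge c.
\]
The complement of $\Omega_*$ has $\bar P^{\otimes N}$-probability at most $Ce^{-c/\eps^2}$. Everywhere we have $q_\pm\leq C$ and $q_-\geq\frac12\exp(-2\eps\sum_i|X_i(1)|)$. Using the Cauchy--Schwarz inequality on the complement of $\Omega_*$, we obtain
\[
\KL(Q_+\|Q_-)\leq\int\frac{(q_+-q_-)^2}{q_-}\,d\bar P^{\otimes N}\leq C\eps^{4M+2}+Ce^{-c/\eps^2}.
\]
Lemma~\ref{lem:red}(ii) gives the lower bound.
\end{proof}

\subsection{A Detection Scheme Resistant to Eavesdropping}\label{sec:eav}
The scheme above relies on the independence of forged and honest reports, which an eavesdropper can destroy. Set
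\[
\Psi(\delta)=\delta^2\left(\frac{\log(1/\delta)}{\delta^2}\right)^{2^M}.
\]
The following is our main result.

\begin{thm}\label{thm:eav}
Against an eavesdropping attacker, $\ku<\infty$ for every $\delta>0$. For $\delta\le\delta_0$,
\[
e^{c\Psi(\delta)}\leq\mu^2\kl\leq\mu^2\ku\leq e^{C\Psi(\delta)}.
\]
\end{thm}
We prove the upper bound here and the lower bound in Section~\ref{sec:attack}.

\begin{proof}[Proof of the upper bound]
Divide $[0,1]$ into $2M+1$ slots of length $\beta=1/(2M+1)$. For $0\le m\le M$ and each set $V$ of $2m+1$ sensors, we construct a statistic $\varphi_V\in[-1,1]$. It depends only on the increments of these sensors in the last $2m+1$ slots, and it has the following property.
\begin{quote}
If $|A\cap V|\le m$, then the conditional mean of $s\varphi_V$, given the past at the start of those slots, is at least $g_m>0$.
\end{quote}
For $m=0$ we take the sign of the increment in the last slot, so that $g_0=2\Phi(\eps\sqrt\beta)-1$.

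Let $m\geq1$, $n=2m+1$ and $g=g_{m-1}$. Put
\[
x=\delta^{-1}\log(4n^2/g),\qquad \pi=1-\Phi\big((x-\eps\beta)/\sqrt\beta\big).
\]
Let $u_a=1/\pi$ if $X_a$ rises by more than $x$ over the first of the $n$ slots, and $u_a=0$ otherwise. Let $v_b=1/\pi$ if $X_b$ falls by more than $x$ over the second, and $v_b=0$ otherwise. For honest sensors, conditionally on the past at the start of the slot concerned,
\[
E_+u_a=E_-v_b=1,\qquad E_-u_a=E_+v_b=\alpha,\qquad\text{where }\alpha\leq e^{-\delta x}=\frac{g}{4n^2}.
\]
Summing over ordered pairs of distinct sensors in $V$, define
\begin{equation}\label{eq:psi}
\psi=\sum_{a\neq b}u_a\Big[v_b\big(\varphi_{V\setminus\{a,b\}}-g\big)+\frac g2\Big].
\end{equation}
The three random factors in each term belong to successive time intervals. If $a$ or $b$ is compromised, then at most $m-1$ sensors of $V\setminus\{a,b\}$ are compromised, and the induction hypothesis applies to $\varphi_{V\setminus\{a,b\}}$. All expectations below are conditional on the past at the start of the $n$ slots.

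Suppose that $s=-1$, and write
\[
\psi=\sum_{a\ne b}u_av_b\varphi_{V\setminus\{a,b\}}+g\sum_au_a\sum_{b\neq a}\Big(\frac12-v_b\Big).
\]
A term of the first sum has nonpositive mean if $a$ or $b$ is compromised, and mean at most $\alpha$ otherwise. For each $a$, at least $m$ of the $2m$ sensors $b\ne a$ are honest, and the others have $v_b\ge0$. The second sum therefore has nonpositive mean. Hence $E_-\psi\leq n^2\alpha\leq g/4$.

Suppose that $s=+1$. A term of~\eqref{eq:psi} has nonnegative mean if $a$ or $b$ is compromised, and mean at least $g/2-2\alpha>0$ otherwise. There are at least two honest ordered pairs. Hence $E_+\psi\geq g-4\alpha\geq3g/4$.

Since $|\psi-g/2|\leq3n^2/\pi^2$, we may take
\[
\varphi_V=\frac{\pi^2}{3n^2}\Big(\psi-\frac g2\Big),\qquad g_m=\frac{\pi^2g_{m-1}}{12n^2}.
\]
This completes the construction. Lemma~\ref{lem:red}(i) gives $\mu^2\ku\leq\delta^2/(2g_M^2)<\infty$.

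For small $\delta$ we have $x\geq1$ and $\log(1/\pi)\leq Cx^2$. The numbers $z_m=\delta^{-2}\log(1/g_m)$ thus satisfy $z_0\leq C\delta^{-2}\log(1/\delta)$ and $z_m\leq Cz_{m-1}^2$. It follows that $\log(1/g_M)\leq C\Psi(\delta)$.
\end{proof}

\subsection{A Matching Attack}\label{sec:attack}
We describe attacks by their densities. In this subsection $X$ is an $N$-dimensional standard Brownian motion under a reference measure $P$, with its augmented natural filtration.

Let $A\subset V\subset[N]$. A continuous process $Z$ is \emph{of type $(A,s)$ on $V$} if
\begin{equation}\label{eq:type}
dZ=\sum_{j\in V}\zeta_j\,dX_j,\qquad\text{with }\zeta_j=s\eps Z\text{ for all }j\in V\setminus A.
\end{equation}
The predictable integrands $\zeta_j$ with $j\in A$ are free. Processes of a given type form a linear space, which grows with $A$. Suppose that $Z$ is a positive martingale of type $(A,s)$ on $[N]$. By Girsanov's theorem, under the measure with density $Z(1)/Z(0)$ the coordinates outside $A$ are Brownian motions with drift $s\eps$ in the filtration of all $N$ coordinates. This measure is therefore an eavesdropping attack on $A$ with sign $s$.

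A \emph{$j$-integral} is a process $\int\zeta\,dX_j$, started at zero, whose predictable integrand satisfies $|\zeta|\le1$. The integrand may depend on all coordinates. A family of numbers $(z_A^s)$ is \emph{balanced} if $\sum_Az_A^+=\sum_Az_A^-$.

A \emph{mask of order $m$ on $V$ with parameters $(L,D)$} consists of a $j$-integral $G_j$ for each $j\in V$, and of a process $Z_A^s$ of type $(A,s)$ on $V$ for each $m$-subset $A\subset V$ and each sign $s$. The initial values are deterministic. We require that, up to the time
\[
\sigma=1\wedge\inf\{t:\max_{j\in V}G_j(t)\geq L\},
\]
the family $(Z_A^s(t))$ is balanced and
\begin{equation}\label{eq:bounds}
e^{-D}\leq Z_A^s(t)\leq e^D.
\end{equation}
The processes $Z_A^s$ need only be defined up to $\sigma$. In words, a mask makes the two hypotheses indistinguishable, and it can expire early only through a large move of a single sensor.

\begin{lem}\label{lem:mask}
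For $1\le m\le M$ and $\delta\le\delta_0$ there are numbers
\[
L_m\asymp\delta\left(\frac{\log(1/\delta)}{\delta^2}\right)^{2^{m-1}},\qquad N\delta L_m\leq D_m\leq C\delta L_m,
\]
such that every $V\subset[N]$ with $|V|\geq m$ carries a mask of order $m$ with parameters $(L_m,D_m)$.
\end{lem}
\begin{proof}
We argue by induction on $m$.

\emph{Order one.} Let $p_j(0)=q_j(0)=1$ for $j\in V$, write $F=\frac12\sum_j(p_j+q_j)$, and solve
\[
dp_j=p_j\,dU_j,\qquad dq_j=-q_j\,dU_j,\qquad
dU_j=\frac{\delta F}{p_j+q_j}\,dX_j-\eps\sum_{l\in V}dX_l.
\]
The coefficients are locally Lipschitz in the open positive orthant, so the solution exists until it leaves every compact subset. The process $p_j$ is of type $(\{j\},-1)$, and $q_j$ is of type $(\{j\},+1)$. The coefficient of $dX_j$ in $d\sum_l(p_l-q_l)$ is $\delta F-2\eps F=0$. Hence $\sum_lp_l=\sum_lq_l=F$. It\^o's formula now gives
\[
p_jq_j=e^{-\langle U_j\rangle},\qquad dF=\eps F\sum_{j\in V}dG_j,\qquad\text{where } G_j=\int\frac{p_j-q_j}{p_j+q_j}\,dX_j.
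\]
Take $L_1=\log(1/\delta)/(N\delta)$. Up to $\sigma$ we have $F\leq Ne^{\eps NL_1}=N\delta^{-1/2}$. As long as $p_jq_j\geq1/4$, we have $p_j+q_j\geq1$, so that $\langle U_j\rangle\leq C\delta$ and in fact $p_jq_j\geq1/2$. By continuity, $p_jq_j\geq1/2$ up to $\sigma$. Thus $p_j$ and $q_j$ stay in $[1/(2F),F]\subset[\delta,1/\delta]$. In particular the solution exists up to $\sigma$, and it is a mask with $D_1=\log(1/\delta)=N\delta L_1$.

\emph{From order $m$ to order $m+1$.} Write $(L,D)=(L_m,D_m)$ and let $|V|\geq m+1$. Both $D$ and $L^2/D$ tend to infinity as $\delta\downarrow0$, and we use this to absorb factors that depend only on $N$. Put
\[
\lambda=\frac L3,\qquad r=2N+3,\qquad S=\frac{\lambda^2}2-\log r,\qquad K=e^{7D},\qquad J=\Big\lfloor\frac{S}{21D}\Big\rfloor .
\]
Then $K^{3J}\leq e^S$ and $J\asymp L^2/D$.

\emph{Step 1: Stages.} We define stopping times $0=t_0\leq t_1\leq\dots\leq t_J\leq1$ and call $[t_{k-1},t_k]$ stage $k$. If time $1$ is reached, the construction ends and all later $t_k$ equal $1$.

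At time $t_{k-1}$ we start, for each $i\in V$, a mask of order $m$ on $V\setminus\{i\}$. It is obtained by applying the induction hypothesis to $X(t_{k-1}+\cdot)-X(t_{k-1})$. These masks form \emph{generation $k$}, which is used in stages $k$ and $k+1$. A generation $0$, used only in stage $1$, is also started at time $0$.

Within stage $k$ we measure all increments and integrals from $t_{k-1}$. Let
\[
\mathcal E^s(t)=\exp\Big(s\eps\sum_{j\in V}\big(X_j(t)-X_j(t_{k-1})\big)-\frac{|V|\eps^2}{2}(t-t_{k-1})\Big),\qquad
\Lambda=\frac{\mathcal E^+}{\mathcal E^-}.
\]
For each $j\in V$ form the following list of $j$-integrals:
\begin{itemize}
\item the zero process, the increments of $\pm X_j$, and $\pm\int\min(1,e^{-D}\Lambda)\,dX_j$;
\item the increments of $G_j$ for the masks of generations $k-1$ and $k$ whose sets contain $j$.
\end{itemize}
Pad the list with zeros to length $r$, and put
\[
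H_j^k=\frac1r\sum_{G\text{ in the list}}\exp\Big(\lambda G-\frac{\lambda^2}2\langle G\rangle\Big).
\]
Then $H^k_j(t_{k-1})=1$ and $H^k_j\geq1/r$. Moreover,
\begin{equation}\label{eq:H}
dH_j^k=\lambda H_j^k\,\vartheta_j\,dX_j\qquad\text{with }|\vartheta_j|\leq1.
\end{equation}
Let $t_k$ be the first time at which some $H_j^k$ equals $e^S$, or $1$ if that is earlier. In the former case let $i_k$ be the least such $j$. Choose $i_0\in V$ arbitrarily.

Since $\langle G\rangle\leq1$ and $H^k_j\le e^S$, every listed integral is at most $\lambda$ throughout the stage. This has two consequences. First, the integrals $G_j$ of a mask are at most $2\lambda<L$ during the stages in which it is used, so the mask stays balanced and satisfies~\eqref{eq:bounds}. Second, because $D\geq N\delta L$,
\begin{equation}\label{eq:stage}
e^{-D}\leq\mathcal E^\pm,\Lambda\leq e^D,\qquad\Big|\int\Lambda\,dX_j\Big|\leq e^D\lambda .
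\end{equation}

\emph{Step 2: Weights.} For $k\geq1$, we give the mask of generation $k$ on $V\setminus\{i\}$ the weight $K^ke^{-S}H_i^k$ during stage $k$, and keep this weight constant during stage $k+1$. The masks of generation $0$ have weight $1$. Thus all weights in generation $k$ are at most $K^k$. During stage $k+1$, the mask on $V\setminus\{i_k\}$ has weight exactly $K^k$.

The weight is an integral against $X_i$ alone, while the mask consists of integrals against the other coordinates. Their product has no It\^o correction. A component of type $(B,s)$ on $V\setminus\{i\}$, multiplied by the weight, is therefore of type $(B\cup\{i\},s)$ on $V$. We assign it to the entry $(B\cup\{i\},s)$ of the new mask. The weight is the same for both signs, so each weighted mask is balanced.

\emph{Step 3: A pool, and corrections.} The new processes must stay continuous when generations start and end. For this purpose we keep a \emph{pool} with one entry for each pair $(A,s)$, $|A|=m+1$. Each entry initially equals $K^{-1}$. In stage $k$ we do the following.
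\begin{enumerate}
\item[(a)] At $t_{k-1}$, the weighted initial values of generation $k$ are withdrawn from the corresponding entries of the pool. Let $Y$ be the sum of the entries of sign $+1$ that remain.
\item[(b)] During the stage, each entry of sign $s$ equals its value after (a) times $\mathcal E^s$.
\item[(c)] For each $j\in V$ we run the \emph{correction}
\[
\Gamma_j=\delta Y\mathcal E^-\int\Lambda\,(dX_j+\eps\,dt).
\]
It is assigned to an entry $(A,-1)$ with $A\supset\{j,i_{k-1}\}$. Such an entry exists because $m+1\geq2$.
\item[(d)] At $t_k$, the weighted values of generation $k-1$ and the values of the corrections are deposited in the corresponding entries of the pool.
\end{enumerate}
In stage $k$, let $Z_A^s$ be the sum of everything assigned to $(A,s)$ by the pool, by generations $k-1$ and $k$, and by the corrections. By It\^o's formula,
\[
d\Gamma_j=-\eps\Gamma_j\sum_{l\in V}dX_l+\delta Y\mathcal E^+dX_j,\qquad
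d\Lambda=\delta\Lambda\sum_{j\in V}(dX_j+\eps\,dt).
\]
The first identity shows that $\Gamma_j$ is of type $(\{j\},-1)$. Also, $\mathcal E^s$ is of type $(\emptyset,s)$. Operations (a) and (d) only move value between the summands of $Z_A^s$, and the corrections start at zero. Hence $Z_A^s$ is continuous and of type $(A,s)$ throughout $[0,t_J]$. The second identity gives
\begin{equation}\label{eq:corr}
\sum_{j\in V}\Gamma_j=Y(\mathcal E^+-\mathcal E^-).
\end{equation}

We claim that just before operation (a) of stage $k$,
\begin{equation}\label{eq:inv}
\begin{gathered}
\text{the pool is balanced, each entry is at least $K^{-k}$,}\\
\text{and the entries of each sign sum to at most $K^{k-1}e^{-5D}$.}
\end{gathered}
\end{equation}
For $k=1$ this holds because $2^NK^{-1}\leq e^{-5D}$. Assume it for some $k\leq J$.

The withdrawal in (a) is balanced. From each entry it takes at most
\[
NK^ke^{-S}e^D\leq Ne^DK^{-2k}\leq\tfrac12K^{-k}.
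\]
By~\eqref{eq:stage}, each entry of the pool therefore stays at or above $\frac12K^{-k}e^{-D}\geq K^{-k-1}$ during the stage. The entries of sign $s$ sum to $Y\mathcal E^s$. By~\eqref{eq:corr}, the pool and the corrections together are balanced, and hence so is $(Z_A^s)$.

The corrections may be negative. However, by~\eqref{eq:stage} and~\eqref{eq:inv},
\[
\sum_{j\in V}|\Gamma_j|\leq N\delta Ye^{2D}(\lambda+\eps)\leq NYe^{3D}\leq K^{k-1}e^{-D}.
\]
The mask of generation $k-1$ on $V\setminus\{i_{k-1}\}$ has weight $K^{k-1}$. It contributes at least $K^{k-1}e^{-D}$ to every entry whose set contains $i_{k-1}$, and these are the only entries that receive corrections. So generation $k-1$ and the corrections together are nonnegative in each entry.

It follows that after the deposit in (d) the pool is balanced, with entries at least $K^{-k-1}$. Its entries of sign $+1$ receive no corrections, and their sum is at most
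\[
Ye^D+N2^NK^{k-1}e^D\leq K^{k-1}e^{2D}=K^ke^{-5D}.
\]
This proves~\eqref{eq:inv} for $k+1$. The same estimates show that, during stage $k$,
\[
K^{-k-1}\leq Z_A^s\leq\sum_BZ_B^+\leq K^ke^{-5D}+N2^NK^ke^D\leq K^{k+1}.
\]
Since $K^{J+1}\leq e^S\leq e^{L^2}$, we conclude that on $[0,t_J]$ the family $(Z_A^s)$ is balanced and takes values in $[e^{-L^2},e^{L^2}]$.

\emph{Step 4: The new parameters.} Let $G'_j=\int_0^{\cdot}\vartheta_j\,dX_j$, where $\vartheta_j$ is given in each stage by~\eqref{eq:H} and vanishes after $t_J$. Over stage $k$, the increment of $\lambda G'_j$ is at least $\log H_j^k(t_k)$. This is always at least $-\log r$, and it equals $S$ when $j=i_k$. If $t_J<1$, then some $j$ equals $i_k$ for at least $J/N$ values of $k\in\{1,\dots,J\}$. For this $j$,
\[
\lambda G'_j(t_J)\geq J\Big(\frac SN-\log r\Big)\geq\frac{J\lambda^2}{3N}.
\]
Set $L_{m+1}=J\lambda/(3N)$ and $D_{m+1}=\max(L^2,N\delta L_{m+1})$. The time $\sigma$ associated with $(G'_j)$ and $L_{m+1}$ is at most $t_J$, so we have a mask of order $m+1$ with these parameters. Finally,
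\[
L_{m+1}\asymp L^3/D\asymp L_m^2/\delta,
\]
which gives both the stated order of $L_{m+1}$ and the bound $D_{m+1}\leq C\delta L_{m+1}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:eav}]
Take a mask of order $M$ on $[N]$ with parameters $(L,D)=(L_M,D_M)$. After $\sigma$, continue every component by $dZ_A^s=s\eps Z_A^s\sum_jdX_j$. Each $Z_A^s$ is then a positive martingale on $[0,1]$, because it is bounded up to $\sigma$ and is a geometric Brownian motion afterwards.

Under the sign $s$, the attacker selects $A$ with probability proportional to $Z_A^s(0)$ and uses the attack with density $Z_A^s(1)/Z_A^s(0)$. The law $Q_s$ of the reports has density process $\sum_AZ_A^s(t)/\sum_AZ_A^s(0)$. Since the mask is balanced, these two processes agree up to $\sigma$. After $\sigma$, all coordinates have drift $s\eps$ under $Q_s$. Therefore
\[
\KL(Q_+\|Q_-)=\frac{N\delta^2}{2}E_{Q_+}[1-\sigma]\leq\frac{N\delta^2}{2}Q_+(\sigma<1).
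\]
By~\eqref{eq:bounds} and the exponential inequality for martingales with quadratic variation at most one,
\[
Q_+(\sigma<1)\leq e^{2D}P(\sigma<1)\leq Ne^{2D-L^2/2}.
\]
As $D=o(L^2)$, we obtain $\KL(Q_+\|Q_-)\leq\delta^2e^{-L^2/4}$ for small $\delta$. Lemma~\ref{lem:red}(ii) gives $\mu^2\kl\geq e^{L^2/4}$, and $L^2\asymp\Psi(\delta)$ by Lemma~\ref{lem:mask}.
\end{proof}

\begin{rmk}
Both schemes need little communication. In Theorem~\ref{thm:blind} a sensor sends one bit per period. In Theorem~\ref{thm:eav} it sends one bit per slot, namely whether its increment passed the level used in that slot. The lower bounds allow the fusion center to see the entire paths.
\end{rmk}
\begin{rmk}
The attack in Theorem~\ref{thm:eav} reacts to the honest signals instantly. An eavesdropper that sees them with a lag $\Delta'=\Delta/k$, where $k$ is a positive integer, is blind for periods of length $\Delta'$. By Theorem~\ref{thm:blind}, the pre-log factor is then at most $C\mu^{-2}(\mu^2\Delta')^{-2M}$ for small $\mu^2\Delta'$.
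\end{rmk}
\begin{rmk}
We have not determined the constants $c$ and $C$. Our schemes also use the fact that the periods are known to the fusion center. The lower bounds remain valid if the attacker may move at arbitrary times that are at least $\Delta$ apart, but we do not know the optimal pre-log factor in that model.
\end{rmk}

\section{Discrete-time Model}\label{sec:Discrete}
Now let the sensors take independent samples whose density changes from $f_0$ to $f_1$, and let the attacker choose a new set of $M$ sensors before every sample. The attacker is blind if its forged values are conditionally independent of the current honest samples, given the past and the chosen set. We define $\kl$ and $\ku$ as before, with $\Delta=1$.

\begin{thm}\label{thm:disc}
Let $v>0$ be the total variation distance between $f_0$ and $f_1$. Against a blind attacker,
\[
\ku\leq\tfrac12\,(2/v)^{4M+2}.
\]
The exponent is sharp: if $f_0$ and $f_1$ are Gaussian with unit variance and means $0$ and $\delta\le\delta_0$, then $\kl\geq c\,v^{-(4M+2)}$.
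\end{thm}
\begin{proof}
Lemma~\ref{lem:red} holds in this model with the same proof. Let $B=\{f_1>f_0\}$, and let $a$ be its probability under $f_0$. For a report $x_i$ put $y_i=(2\cdot1_B(x_i)-2a-v)/v$. Then $|y_i|\leq2/v$, and an honest $y_i$ has mean $s$. As in Section~\ref{sec:blind}, $\varphi=(v/2)^{2M+1}\mathrm{Maj}(y)$ satisfies~\eqref{eq:sep} with $g=(v/2)^{2M+1}$. This gives the upper bound.

For the lower bound, use the attack of Section~\ref{sec:blind} and report only the numbers $X_i(1)+\eps$. This does not increase the divergence, which is at most $C\delta^{4M+2}$. Since $v\asymp\delta$, the claim follows.
\end{proof}

\end{document}
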